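\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the maximal inequality and the strong law\\
for martingale arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Atchad\'e's maximal inequality for
martingale triangular arrays, and hence of his strong law of large numbers.
The right-hand side of the inequality is the mean of one random variable, and
the conditional means of that variable dominate the diagonal of the array.
This observation needs only Jensen's inequality. It also replaces the constant
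$2^p$ by $2^{p-1}$, which is optimal. As an application of the method, we bound
the moments of the maximum.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60G42, 60E15, 60F15.

\noindent\textbf{Keywords and phrases:} Martingale arrays, Maximal
inequalities, Strong law of large numbers.

\section{Maximal inequality and strong law for martingale arrays}

Fix a probability space $(\Omega,\F,\p)$ with a filtration
$\{\F_i,\;i\geq 0\}$. Throughout, $\{D_{n,i},\;1\leq i\leq n\}$, $n\geq 1$, is a
martingale-difference array whose rows share this filtration: each $D_{n,i}$ is
integrable and $\F_i$-measurable, and $\E(D_{n,i}\mid\F_{i-1})=0$. Write
\[
M_{n,k}:=\sum_{i=1}^k D_{n,i},\qquad 1\leq k\leq n,
\]
and fix positive numbers $c_1\geq c_2\geq\cdots$. A strong law for the array
asserts that $c_nM_{n,n}\to 0$ almost surely. The obstacle is that the diagonal
$\{M_{n,n},\;n\geq 1\}$ need not be a martingale.

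For a single martingale, the classical tool is the following inequality of Chow
\cite{chow} and Birnbaum and Marshall \cite{bm}, which extends that of H\'ajek
and R\'enyi \cite{hr} for independent summands. A more recent treatment is in
\cite{krw}. We recall it for comparison only, and none of our proofs uses it.

\begin{theorem}[Chow, Birnbaum--Marshall]\label{cbm}
If $\{S_k,\;k\geq 1\}$ is a martingale, then for $1\leq n\leq N$, $p\geq 1$ and
$\lambda>0$,
\[
\lambda^p\,\p\Big(\max_{n\leq m\leq N}c_m|S_m|>\lambda\Big)
\leq c_N^p\,\E|S_N|^p+\sum_{j=n}^{N-1}(c_j^p-c_{j+1}^p)\,\E|S_j|^p .
\]
\end{theorem}

Atchad\'e \cite{atchade} found a version for arrays, which has been applied to
adaptive Markov chain Monte Carlo \cite{af}. It involves the $n$-th row sum
continued along the diagonal, and the change between consecutive rows:
\[
S_{n,k}:=M_{n,n}+\sum_{j=n+1}^kD_{j,j}\quad(k\geq n),\qquad\qquad
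R_n:=\sum_{i=1}^{n-1}(D_{n,i}-D_{n-1,i}).
\]
The next statement is Theorem 1.2 of \cite{atchade}, with the factor $2^{-p}$
on the left improved to $2^{1-p}$.

\begin{theorem}\label{main}
For $1\leq n\leq N$, $p\geq 1$ and $\lambda>0$,
\begin{multline}\label{ineq}
2^{1-p}\lambda^p\,\p\Big(\max_{n\leq m\leq N}c_m|M_{m,m}|>\lambda\Big)\\
\leq c_N^p\,\E|S_{n,N}|^p+\sum_{j=n}^{N-1}(c_j^p-c_{j+1}^p)\,\E|S_{n,j}|^p
+\E\bigg[\Big(\sum_{j=n+1}^Nc_j|R_j|\Big)^p\bigg].
\end{multline}
\end{theorem}

\begin{proof}
The right-hand side, which we may suppose finite, is the mean of
\[
W:=\sum_{j=n}^Nw_j|S_{n,j}|^p+T^p,\qquad T:=\sum_{j=n+1}^Nc_j|R_j|,
\]
where $w_N:=c_N^p$ and $w_j:=c_j^p-c_{j+1}^p\geq 0$ for $j<N$. Fix
$n\leq m\leq N$. Summing $M_{j,j}-M_{j-1,j-1}=D_{j,j}+R_j$ over $n<j\leq m$ and
using $c_m\leq c_j$ gives $c_m|M_{m,m}|\leq c_m|S_{n,m}|+T$. Since
$(a+b)^p\leq 2^{p-1}(a^p+b^p)$ for $a,b\geq 0$, and $c_m^p=\sum_{j=m}^Nw_j$,
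\[
2^{1-p}c_m^p|M_{m,m}|^p\leq\sum_{j=m}^Nw_j|S_{n,m}|^p+T^p .
\]
Condition on $\F_m$, which leaves the left-hand side unchanged. For $j\geq m$
we have $S_{n,m}=\E(S_{n,j}\mid\F_m)$, so
$|S_{n,m}|^p\leq\E(|S_{n,j}|^p\mid\F_m)$ by Jensen's inequality. Hence
\begin{equation}\label{dom}
2^{1-p}c_m^p|M_{m,m}|^p\leq\E(W\mid\F_m).
\end{equation}
Let $B_m\in\F_m$ be the event that $m$ is the first index $k\geq n$ with
$c_k|M_{k,k}|>\lambda$. Integrating \eqref{dom} over $B_m$ gives
$2^{1-p}\lambda^p\,\p(B_m)\leq\E(W\mathbf 1_{B_m})$. The events
$B_n,\dots,B_N$ partition the event in \eqref{ineq}, so summing over $m$
finishes the proof.
\end{proof}

The strong law, Corollary 1.1 of \cite{atchade}, follows by passing to the
limit. We write $\|\cdot\|_p$ for the norm of $L^p(\p)$.

\begin{corollary}\label{slln}
Let $p\geq 1$ be such that $\sum_{n\geq 1}c_n\|R_n\|_p<\infty$ and, for every
$n_0\geq 1$,
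\begin{equation}\label{hyp}
\lim_{n\to\infty}\Big(c_n^p\,\E|S_{n_0,n}|^p
+\sum_{k=n}^\infty(c_k^p-c_{k+1}^p)\,\E|S_{n,k}|^p\Big)=0.
\end{equation}
Then $c_nM_{n,n}\to 0$ almost surely.
\end{corollary}

\begin{proof}
Both terms in \eqref{hyp} are nonnegative, so each tends to zero. In
particular, for fixed $n$, the first term on the right of \eqref{ineq} vanishes
as $N\to\infty$. Bounding the last term by Minkowski's inequality, we get
\[
2^{1-p}\lambda^p\,\p\Big(\sup_{m\geq n}c_m|M_{m,m}|>\lambda\Big)
\leq\sum_{k=n}^\infty(c_k^p-c_{k+1}^p)\,\E|S_{n,k}|^p
+\Big(\sum_{j>n}c_j\|R_j\|_p\Big)^p .
\]
The right-hand side tends to zero as $n\to\infty$. Thus
$\p(\limsup_m c_m|M_{m,m}|>\lambda)=0$ for every $\lambda>0$.
\end{proof}

\begin{remark}
The ingredients of the proof of Theorem \ref{main} are not new. The identity
for $M_{j,j}-M_{j-1,j-1}$ and the events $B_m$ appear in \cite{atchade}, and
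summing over first crossings is the argument behind the maximal inequalities of
Kolmogorov and Doob. Integrating a telescoping sum such as
$\sum_jw_j|S_j|^p$ over first-crossing events is the device of H\'ajek and
R\'enyi \cite{hr}; see also \cite{bm}. What we add is that the remainder $T^p$
can be put inside the same random variable. The resulting bound \eqref{dom}
applies to the diagonal itself, which then needs no martingale property.
\end{remark}

\begin{remark}
The proof in \cite{atchade} builds an auxiliary process, rewrites it by
summation by parts, and checks that it is a submartingale. It then covers each
$B_m$ by two further events, on which the martingale part or the remainder
exceeds $\lambda/2$, and estimates the two contributions separately. The bound
\eqref{dom} replaces all of these steps.

One could also split $\lambda=\theta\lambda+(1-\theta)\lambda$, apply Theorem
\ref{cbm} to $\{S_{n,k},\;k\geq n\}$ and apply Markov's inequality to $T$. That
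route needs a proof of Theorem \ref{cbm} followed by a second tail estimate,
whereas the argument above does everything in one pass. (Deleting $T$ and the
factor $2^{1-p}$ turns it into a proof of Theorem \ref{cbm}.) Splitting also
loses a factor of two. When $\E T^p=\frac12\E W$, it gives the constant
$\frac12(\theta^{-p}+(1-\theta)^{-p})\geq 2^p$ in place of $2^{p-1}$.
\end{remark}

\begin{remark}
The factor $2^{1-p}$ in \eqref{ineq} cannot be increased, for any $p\geq 1$.
Let $\xi=\pm1$ with equal probabilities, let $\F_0$ be trivial, and let
$\F_i=\sigma(\xi)$ for $i\geq 1$. Take $c_k=1$ for all $k$, $D_{1,1}=\xi$,
$D_{k,1}=2\xi$ for $k\geq 2$, and all other entries zero. Then
$S_{1,2}=R_2=\xi$ and $M_{2,2}=2\xi$. For $n=1$ and $N=2$, the right-hand side
of \eqref{ineq} equals $2$, and the left-hand side tends to $2$ as
$\lambda\uparrow 2$.
\end{remark}

\section{Moment bounds for martingale arrays}

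For $p>1$, a variant of \eqref{dom} controls the $p$-th moment of the maximum
by the same quantities that control its tail. Weighted moment inequalities of
this kind can be derived from unweighted ones by the general method of Fazekas
and Klesov \cite{fk}, at the cost of a factor $4$ in the $p$-th moment. The
argument below avoids that factor. It uses Doob's inequality (\cite{hh},
Theorem 2.2) in the following form: for $p>1$ and $0\leq U\in L^p$,
\begin{equation}\label{doob}
\Big\|\max_{n\leq m\leq N}\E(U\mid\F_m)\Big\|_p\leq\frac{p}{p-1}\,\|U\|_p .
\end{equation}
We keep the notation $w_j$ and $T$ from the proof of Theorem \ref{main}.

\begin{theorem}\label{moment}
For $1\leq n\leq N$ and $p>1$,
\[
\Big\|\max_{n\leq m\leq N}c_m|M_{m,m}|\Big\|_p
\leq\frac{p}{p-1}\Big(\sum_{j=n}^Nw_j\,\E|S_{n,j}|^p\Big)^{1/p}+\|T\|_p .
\]
In particular, if the hypotheses of Corollary \ref{slln} hold with $p>1$, then
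$\sup_{m\geq n}c_m|M_{m,m}|\to 0$ in $L^p$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $U:=(\sum_{j=n}^Nw_j|S_{n,j}|^p)^{1/p}$. We may suppose that $U\in L^p$.
For $n\leq m\leq N$, the identity $\sum_{j=m}^Nw_j=c_m^p$ and H\"older's
inequality for sums give
\[
c_m^p|S_{n,m}|=\Big|\E\Big(\sum_{j=m}^Nw_jS_{n,j}\;\Big|\;\F_m\Big)\Big|
\leq c_m^{p-1}\,\E(U\mid\F_m).
\]
Therefore $c_m|M_{m,m}|\leq c_m|S_{n,m}|+T\leq\E(U\mid\F_m)+T$, and
\eqref{doob} proves the inequality. For the last assertion, let $N\to\infty$ by
monotone convergence and then let $n\to\infty$, as in the proof of Corollary
\ref{slln}.
\end{proof}

\begin{remark}
The martingale step of the kernel regression argument in \cite{atchade},
Section 2, works with weights and bounds of the form
\[
c_n=n^{\beta-1},\qquad \max_{i\leq n}\|D_{n,i}\|_2\leq C,\qquad
\max_{i<n}\|D_{n,i}-D_{n-1,i}\|_2\leq Cn^{\beta-1},
\]
where $0<\beta<1/4$. For any array satisfying these bounds, orthogonality of
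martingale differences gives $\E|S_{n,k}|^2\leq C^2k$ and
$\|R_n\|_2\leq Cn^{\beta-1/2}$. Theorem \ref{moment} with $p=2$ and
$N\to\infty$ then gives the strong law with a rate:
\[
\Big\|\sup_{m\geq n}m^{\beta-1}|M_{m,m}|\Big\|_2
=O\bigg(\Big(\sum_{k\geq n}k^{2\beta-2}\Big)^{1/2}
+\sum_{k>n}k^{2\beta-3/2}\bigg)=O\big(n^{2\beta-1/2}\big).
\]
\end{remark}

\end{document}
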